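\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}[proposition]{Example}
\newenvironment{proof}{\noindent\textit{Proof.}}{\nolinebreak\hfill$\blacksquare$\par\medskip}
\newcommand{\Eu}{\mathrm{E}(u)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The exact threshold of quantum advantage for the $n$-tuple absentminded driver in the EWL protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when the standard Eisert--Wilkens--Lewenstein protocol beats all behavioral and mixed strategies in the $n$-tuple problem of the absentminded driver. This happens if and only if the payoff for reaching home exceeds an explicit algebraic number $\lambda_n$. It equals $n+1$ for odd $n$ and grows like $n^{n-2}$ for even $n$. The largest relative gain is superexponentially small in $n$. We then give another symmetric entangling operator that has the least possible threshold $n+1$ for every $n$ and, for large $n$ and payoffs much larger than $n$, multiplies the classical value by at least $2e/\pi-o(1)$. Finally, for each even $N$ we construct one entangling operator that gives a strict advantage in every decision problem with binary actions and at most $N$ visits to each information set in which behavioral strategies beat mixed ones.
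\end{abstract}

\section{Introduction}

We sharpen and extend the result of Fr\k{a}ckiewicz \cite{F} on the Eisert--Wilkens--Lewenstein (EWL) protocol \cite{EWL} in decision problems with imperfect recall. His Proposition~4.4 concerns an absentminded driver who must pass $n$ wrong exits before the exit that pays $\lambda$. It states that a unitary strategy beats all classical ones if $\lambda$ is large enough, and for $n\ge2$ its proof requires $\lambda>(n+1)^{n+1}/n$.

Our first application replaces this sufficient condition by a necessary and sufficient one, for every $n$ and in the same protocol (Propositions \ref{odd}--\ref{even}). We also find the largest possible relative gain (Proposition~\ref{gain}). The threshold is huge for even $n$, and the gain is tiny for all large $n$. Both defects disappear when the parity operator in the entangler is replaced by a modified majority operator (Proposition~\ref{maj}). Our second application goes beyond the driver. It extends the advantage to all decision problems with binary actions in which behavioral strategies beat mixed ones. The entangler used there depends only on an even bound on the number of visits to an information set (Proposition~\ref{univ}).

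\section{Preliminaries on decision problems}

We use the terminology of \cite{OR,PR}.

\begin{definition}
A binary decision problem consists of a finite tree of histories in which each nonterminal history has the two actions $0$ and $1$, a real payoff function $u$ on the terminal histories, and a partition of the nonterminal histories into information sets. Its degree is the largest number of times that one play visits one information set.
\end{definition}

\begin{definition}
A behavioral strategy assigns a number $p_I\in[0,1]$ to each information set $I$. At every visit to $I$, independently, action $0$ is taken with probability $p_I$. The strategy is pure if all $p_I\in\{0,1\}$. A mixed strategy is a lottery over pure strategies.
\end{definition}

As in \cite{F}, \emph{classical} strategies are the behavioral and the mixed ones; external correlation devices are not included. A mixed strategy never beats the best pure one. Hence the best classical payoff is attained by a behavioral strategy.

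\section{EWL scheme for $N$ qubits}

Let $X_j,Y_j,Z_j$ be the Pauli operators on the $j$-th of $N$ qubits. The scheme has three components.

\begin{enumerate}
\item An \emph{admissible entangler} $J$, by which we mean a unitary operator that commutes with every $X_j$ and with all permutations of the qubits. The first requirement is the commutation condition of \cite{EWL}. The second prevents $J$ from distinguishing one visit from another. The \emph{standard} entangler \cite{BH}, used in \cite{F}, is
\[
J_0=\tfrac1{\sqrt2}\bigl(I^{\otimes N}+iX^{\otimes N}\bigr).
\]
\item The operators from $\mathsf{SU}(2)$,
\[
U(\theta,\alpha,\beta)=\begin{pmatrix}ce^{i\alpha}&ise^{i\beta}\\ ise^{-i\beta}&ce^{-i\alpha}\end{pmatrix},
\qquad c=\cos\frac\theta2,\quad s=\sin\frac\theta2,\quad \theta\in[0,\pi].
\]
Throughout, $p=c^2$, $q=s^2=1-p$ and $r=p/q$.
\item The final state $|\psi_f\rangle=J^\dagger U^{\otimes N}J|0^N\rangle$, which is measured in the computational basis.
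\end{enumerate}

To play a binary problem of degree at most $N$, we give each information set $I$ its own copy of the scheme. A \emph{unitary strategy} selects one operator $U_I$ for each $I$. The $j$-th bit measured in copy $I$ is the action at the $j$-th visit to $I$. We denote the expected payoff by $\Eu$. For the driver and $J=J_0$ this is the model of \cite{F}.

For $V=U(\theta,0,0)=e^{i\theta X/2}$ the operator $V^{\otimes N}$ commutes with $J$. The measured bits are then independent, and each is $0$ with probability $p$. Thus every admissible entangler reproduces the behavioral strategies.

We shall perturb such strategies. Let $\tau$ be a traceless Hermitian $2\times2$ matrix, let $H=\sum_j\tau_j$, and take $U=Ve^{i\varepsilon\tau}$. Then
$|\psi_f\rangle=V^{\otimes N}(|0^N\rangle+\varepsilon|\chi\rangle+O(\varepsilon^2))$ with $|\chi\rangle$ as below. If $\Eu=\langle\psi_f|W|\psi_f\rangle$ for a Hermitian $W$, it follows that
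\begin{equation}\label{var}
\frac{d\,\Eu}{d\varepsilon}\Big|_{\varepsilon=0}
=2\re\,\langle0^N|(V^\dagger)^{\otimes N}WV^{\otimes N}|\chi\rangle,
\qquad |\chi\rangle=iJ^\dagger HJ|0^N\rangle .
\end{equation}
If this number is nonzero at a classical optimum, a small $\varepsilon$ of the right sign beats every classical strategy.

\section{Absentmindedness via EWL scheme}

\subsection{Application 1}

The absentminded driver is due to Piccione and Rubinstein \cite{PR}. Cabello and Calsamiglia \cite{CC} gave the first quantum treatment, for any number of intersections. Their driver picks a state suited to the payoffs, subject only to equality of its one-qubit marginals. This freedom allows higher payoffs than those below. Khan \cite{K} also studies freely prepared states under restricted information. In the EWL setting the apparatus is fixed, it contains the classical problem, and the driver chooses only one element of $\mathsf{SU}(2)$. For that setting we know of no improvement on \cite{F}. The parity of the number of qubits, which is decisive here, is known to matter in other multiplayer quantum games \cite{FG,HK}.

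\subsubsection{The $n$-tuple problem.}

Let $n\ge1$, $N=n+1$ and $\lambda>0$. There are $N$ intersections in one information set. Action $0$ is `exit' and action $1$ is `continue'. Exiting at one of the first $n$ intersections pays $0$, exiting at the last one pays $\lambda$, and never exiting pays $1$. The classical payoff and its derivative are
\begin{equation}\label{cl}
A_\lambda(p)=q^N+\lambda pq^n,\qquad A_\lambda'(p)=q^{n-1}\bigl(\lambda-N-N(\lambda-1)p\bigr).
\end{equation}
The classical value $C(\lambda)=\max_pA_\lambda(p)$ is $1$ for $\lambda\le N$. For $\lambda>N$ it is attained at $p_\lambda$, where
\begin{equation}\label{clopt}
p_\lambda=\frac{\lambda-N}{N(\lambda-1)},\qquad
r_\lambda:=\frac{p_\lambda}{1-p_\lambda}=\frac{\lambda-N}{n\lambda},\qquad
C(\lambda)=\frac\lambda N\Bigl(\frac{n\lambda}{N(\lambda-1)}\Bigr)^n .
\end{equation}

In the quantum problem $\Eu=P_0+\lambda P_1$, where $P_0=|\langle1^N|\psi_f\rangle|^2$ and $P_1=|\langle1^n0|\psi_f\rangle|^2$. Let $Q_J(\lambda)$ be the maximum of $\Eu$ over $U\in\mathsf{SU}(2)$, and put $Q=Q_{J_0}$. The final state is symmetric, so $P_0+NP_1\le1$. (This argument appears in \cite{F} for $n=1$.) Therefore every admissible $J$ satisfies
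\begin{equation}\label{ceil}
C(\lambda)\le Q_J(\lambda)\le\max\{1,\lambda/N\}.
\end{equation}
In particular, no admissible entangler gives an advantage when $\lambda\le N$.

Now let $J=J_0$. Put $\varphi_j=j\alpha-(N-j)\beta=x+jd$, where $x=-N\beta$ and $d=\alpha+\beta$ can be arbitrary real numbers. If $\bar y$ is the complement of $y$, then
$\langle y|\psi_f\rangle=\frac12(\langle y|-i\langle\bar y|)U^{\otimes N}(|0^N\rangle+i|1^N\rangle)$.
Expanding this gives formula (27) of \cite{F}:
\begin{equation}\label{amp}
P_0=|i^Ns^N\cos\varphi_0+c^N\sin\varphi_N|^2,\qquad
P_1=|i^{n-1}cs^n\cos\varphi_1+c^ns\sin\varphi_n|^2 .
\end{equation}
The two terms in each amplitude interfere only when $n$ is odd.

\begin{proposition}\label{odd}
For odd $n$ we have $Q(\lambda)>C(\lambda)$ if and only if $\lambda>\lambda_n:=n+1$.
\end{proposition}

\begin{proof}
Necessity follows from (\ref{ceil}). For $\lambda>N$ take $p=p_\lambda\in(0,1)$ and $d=0$. With $\epsilon=i^{n-1}=\pm1$, formula (\ref{amp}) gives
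\[
\Eu=(s^N\cos x-\epsilon c^N\sin x)^2+\lambda(cs^n\cos x+\epsilon c^ns\sin x)^2 .
\]
At $x=0$ this equals $C(\lambda)$ and has derivative $2\epsilon(\lambda-1)(cs)^N\ne0$.
\end{proof}

\subsubsection{An even number of wrong exits.}

Let $n$ be even. Then (\ref{amp}) gives
\[
\Eu=q^N\cos^2\varphi_0+\lambda pq^n\cos^2\varphi_1+\lambda p^nq\sin^2\varphi_n+p^N\sin^2\varphi_N .
\]
Write $A=A_\lambda(p)$, $B=A_\lambda(q)$ and $z=e^{2id}$. Clearly $\Eu\le A+B$. Passing to double angles, we obtain
\begin{equation}\label{M}
\max_x\Eu=\frac{A+B+|M|}2,\qquad M=q^N+\lambda pq^nz-\lambda p^nqz^n-p^Nz^N .
\end{equation}
For $z=1$ this is the classical payoff $\max\{A,B\}$. The case $n=2$ is exceptional and can be solved in closed form.

\begin{proposition}\label{two}
For $n=2$ and $\lambda\ge3$ we have $Q(\lambda)=\max\{C(\lambda),\Phi(\lambda)\}$, where
\[
\Phi(\lambda)=\frac{\lambda+1}8+\Bigl(\frac{\lambda+3}{12}\Bigr)^{3/2}\quad(3\le\lambda\le9),
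\qquad \Phi(\lambda)=\frac\lambda4\quad(\lambda\ge9).
\]
Consequently $Q(\lambda)>C(\lambda)$ if and only if $\lambda>\lambda_2$, where $\lambda_2$ is the unique root in $(3,9)$ of $\Phi(\lambda)=4\lambda^3/(27(\lambda-1)^2)$.
\end{proposition}

\begin{proof}
Put $\sigma=pq$, $k=\lambda+3$ and $w=|q-pz|^2=1-2\sigma(1+\re z)$. The pair $(w,\sigma)$ ranges over $0\le w\le1$, $(1-w)/4\le\sigma\le1/4$. We have $M=(q-pz)\bigl((q-pz)^2+k\sigma z\bigr)$ and
$2\sigma\re\bigl((q-pz)^2\bar z\bigr)=1-w-4\sigma+2\sigma w$. Hence
\[
A+B=1+(\lambda-3)\sigma,\qquad |M|^2=w\bigl[(k\sigma+w-2)^2+(k-4)(1-w)\bigr].
\]
Since $k\ge4$, the value (\ref{M}) is convex in $\sigma$ for fixed $w$. It is therefore maximal at an endpoint. The endpoint $\sigma=(1-w)/4$ corresponds to $z=1$ and gives at most $C(\lambda)$. The endpoint $\sigma=1/4$ gives $(\lambda+1)/8+\frac12\sqrt w\,(k/4-w)$. This is maximal at $w=\min\{1,k/12\}$, where it equals $\Phi(\lambda)$.

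Finally, $\Phi'\ge(1+2^{-1/2})/8>4/27$, while $C$ has Lipschitz constant $\max_p pq^2=4/27$. So $\Phi-C$ is strictly increasing. It is negative at $3$ and positive at $9$.
\end{proof}

For larger $n$ we need a trigonometric estimate.

\begin{lemma}\label{trig}
If $m\ge2$ is an integer and $0\le\kappa\le m^2$, then for all real $d$
\[
\sin^2md-\kappa\sin^2d\le\frac{3(m-\sqrt\kappa)^2}{m^2-1}.
\]
\end{lemma}

\begin{proof}
We may assume $0<d\le\pi/2$ and $\sin md\ne0$. Put $\gamma=(m^2-1)/3$. We claim that $m^2\csc^2md-\csc^2d\ge\gamma$. If $d\ge\pi/m$, then $\sin d\ge2/m$, and the left side is at least $3m^2/4$. If $d<\pi/m$, we use the classical identity $m^2\csc^2md=\sum_{j=0}^{m-1}\csc^2(d+j\pi/m)$. It shows that the left side extends to an even convex function on $(-\pi/m,\pi/m)$. Its limit at $0$ is $\gamma$, which proves the claim.

With $v=1+\gamma\sin^2d$, the claim reads $\sin^2md\le m^2\sin^2d/v$. Therefore
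\[
\sin^2md-\kappa\sin^2d\le\frac{m^2+\kappa-m^2/v-\kappa v}{\gamma}\le\frac{(m-\sqrt\kappa)^2}\gamma .
\]
\end{proof}

Define
\[
L(r)=r^{-n}+r^n-n^2(r+r^{-1}).
\]
This function is strictly decreasing on $(0,1]$, because $\frac d{dt}L(e^{-t})=2n(\sinh nt-n\sinh t)>0$ for $t>0$. Consider the equation
\begin{equation}\label{thr}
L\Bigl(\frac{\lambda-n-1}{n\lambda}\Bigr)=(n-1)^2\lambda+\frac{(n+1)^2}\lambda,\qquad\lambda>n+1 .
\end{equation}
Its left side decreases from $+\infty$ and its right side increases to $+\infty$. Hence it has exactly one root.

\begin{proposition}\label{even}
Let $n\ge4$ be even, and let $\lambda_n$ be the root of (\ref{thr}). Then $Q(\lambda)>C(\lambda)$ if and only if $\lambda>\lambda_n$. Moreover, $\lambda_n\sim n^{n-2}$ as $n\to\infty$ through even values.
\end{proposition}

\begin{proof}
Put $m=n-1$, $\Lambda=\lambda_n$ and $a=r_\Lambda<1/n$. For real $\mu_j$ we have
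\[
\Bigl|\sum_j\mu_jz^j\Bigr|^2=\Bigl(\sum_j\mu_j\Bigr)^2-4\sum_{j<k}\mu_j\mu_k\sin^2(k-j)d .
\]
For $0<p<1$ this gives $|M|^2=(A-B)^2+4T$, where $T=\lambda^2(pq)^N\Theta$ and
\[
\Theta=\sin^2md+\frac{\sin^2Nd}{\lambda^2}+\frac{(r+r^{-1})\sin^2nd-(r^n+r^{-n})\sin^2d}\lambda .
\]
Let $\kappa_\lambda(r)=L(r)/\lambda-N^2/\lambda^2$. Taylor expansion and the inequality $|\sin jd|\le j|\sin d|$ give
\begin{equation}\label{Theta}
\Theta=(m^2-\kappa_\lambda(r))d^2+O(d^4),\qquad \Theta\le\sin^2md-\kappa_\lambda(r)\sin^2d .
\end{equation}

If $\lambda>\Lambda$, then $\kappa_\lambda(r_\lambda)<m^2$. For $p=p_\lambda$ and small $d\neq0$ we get $T>0$, so (\ref{M}) exceeds $A=C(\lambda)$.

Now let $N<\lambda\le\Lambda$. We show that (\ref{M}) never exceeds $C(\lambda)$. As $A,B\le C(\lambda)$, a sufficient condition is
\begin{equation}\label{goal}
T\le(C(\lambda)-A)(C(\lambda)-B),
\end{equation}
since it gives $|M|\le2C(\lambda)-A-B$. The value (\ref{M}) is continuous in $p$ and symmetric under $p\leftrightarrow q$, so we may assume $0<p\le1/2$.

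For $n=4$ we need to locate $\Lambda$. At $\lambda=39$ the left side of (\ref{thr}) is $L(17/78)>366$ and the right side is below $352$. At $\lambda=40$ the left side is $L(7/32)<360.1$ and the right side is $360.625$. Thus
\begin{equation}\label{four}
39<\Lambda<40,\qquad 17/78<a<7/32\qquad(n=4).
\end{equation}

\emph{Case 1: $p\le p_\Lambda$.} Here $L(r)\ge L(a)=m^2\Lambda+N^2/\Lambda\ge m^2\lambda+N^2/\lambda$. So $\kappa_\lambda(r)\ge m^2$, and $T\le0$ by (\ref{Theta}).

\emph{Case 2: $2/9\le p\le1/2$.} We use $\Eu\le A+B=g_0(p)+\lambda g_1(p)$, where $g_0=p^N+q^N$ and $g_1=pq^n+p^nq$. The function $g_0$ decreases on this interval. Also
\[
g_1'=-q^n\,(nr-1-nr^{n-1}+r^n).
\]
The bracket is concave for $r\in[0,1]$ and vanishes at $r=1$. At $r=2/7$ it exceeds $4(2/7-8/343)-1>0$. So $g_1$ decreases too, and it suffices to consider $p=2/9$.

For $n\ge6$, the numbers $g_0(2/9)$ and $Ng_1(2/9)$ decrease with $n$. Their values at $n=6$ give
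\[
g_0(2/9)<1/4<(n/N)^N,\qquad Ng_1(2/9)<0.35<1/e<(n/N)^n .
\]
Hence $A+B\le A_\lambda(1/N)$. For $n=4$, since $\lambda<40$,
\begin{equation}\label{c4}
A+B\le0.286+0.0833\lambda\le0.370+0.0813\lambda\le A_\lambda(0.18)\le C(\lambda).
\end{equation}

\emph{Case 3: $p_\Lambda<p<2/9$}, that is, $a<r<2/7$. We first bound $T$ from above. Put $K(t)=L(t)-N^2/\Lambda$, so that $K(a)=m^2\Lambda$. We have
\[
t^nK(t)\ge1-n^2t^{n-1}(1+t^2)-Nt^n .
\]
The right side decreases in $t$. For $n\ge6$ it exceeds $0.92$ at $t=2/7$. For $n=4$ it exceeds $9/16$ at $t=2/7$ and $0.81$ at $t=7/32$. So in all cases
\begin{equation}\label{K}
\sqrt{K(a)}\ge0.9\,a^{-n/2},\qquad\sqrt{K(r)}\ge0.75\,r^{-n/2}.
\end{equation}
As $a<r$, the sum of these roots is at least $0.825(a^{-n/2}+r^{-n/2})$. The function $K(t)-t^{-n}$ increases on $(0,1)$, so $0<K(a)-K(r)\le a^{-n}-r^{-n}$. Hence
\[
\bigl(\sqrt{K(a)}-\sqrt{K(r)}\bigr)^2\le D^2/0.68,\qquad D:=a^{-n/2}-r^{-n/2}.
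\]
By (\ref{K}), $L(r)\ge\frac9{16}(7/2)^n\ge2N$. Therefore $\kappa_\lambda(r)$ decreases in $\lambda\ge N$, and $\kappa_\lambda(r)\ge K(r)/\Lambda$. Now (\ref{Theta}) and Lemma~\ref{trig} with $\kappa=K(r)/\Lambda$ give
\begin{equation}\label{Tup}
T\le\frac{3\lambda^2(pq)^ND^2}{0.68\,(m^2-1)\Lambda}.
\end{equation}

Next we bound the right side of (\ref{goal}) from below. We have $A_\lambda(t)=\frac\lambda\Lambda A_\Lambda(t)+(1-\frac\lambda\Lambda)(1-t)^N$. So for $t\ge p_\Lambda$,
\[
C(\lambda)-A_\lambda(t)\ge A_\lambda(p_\Lambda)-A_\lambda(t)\ge\frac\lambda\Lambda\bigl(C(\Lambda)-A_\Lambda(t)\bigr).
\]
We apply this to $t=p$ and $t=q$. Integrating the derivative in (\ref{cl}) gives
\[
C(\Lambda)-A_\Lambda(p)\ge\tfrac N2(\Lambda-1)q^{n-1}(p-p_\Lambda)^2 .
\]
Also $A_\Lambda(q)=p^n(p+\Lambda q)\le\Lambda(2/9)^n$. In view of (\ref{Tup}), inequality (\ref{goal}) thus follows from
\begin{equation}\label{last}
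\frac{3p^Nq^2D^2}{0.68\,(m^2-1)\Lambda(p-p_\Lambda)^2}
\le\frac N2\Bigl(1-\frac1\Lambda\Bigr)\Bigl(\frac{C(\Lambda)}\Lambda-\Bigl(\frac29\Bigr)^n\Bigr).
\end{equation}
To verify it we use $a^{-1}-r^{-1}=(p-p_\Lambda)/(p\,p_\Lambda)$.

Let $n=4$. By (\ref{four}), $1/a<4.6$, and so
\[
\frac{p^5q^2D^2}{(p-p_\Lambda)^2}=pq^2\Bigl(\frac pa+q\Bigr)^2\Bigl(1+\frac1a\Bigr)^2
\le\frac{98}{729}\cdot1.8^2\cdot5.6^2<13.7 .
\]
The left side of (\ref{last}) is below $3\cdot13.7/(0.68\cdot8\cdot39)<0.2$. The last two inequalities in (\ref{c4}) give $C(\Lambda)/\Lambda>0.0905$. So the right side exceeds $\frac52\cdot\frac{38}{39}\cdot0.088>0.21$.

Let $n\ge6$. By the mean value theorem,
\[
D\le\frac n2\,a^{1-n/2}(a^{-1}-r^{-1})=\frac n2\,a^{-n/2}\,\frac{p-p_\Lambda}{p(1-p_\Lambda)} .
\]
Moreover $q<1-p_\Lambda$, and $a^{-n}\le m^2\Lambda/0.81$ by (\ref{K}). So the left side of (\ref{last}) is at most
\[
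\frac{3m^2n^2p^{n-1}}{4\cdot0.68\cdot0.81\,(m^2-1)}\le1.42\,n^2(2/9)^{n-1}<0.03 .
\]
Since $NC(\Lambda)/\Lambda>1/e$ and $\Lambda>7$, the right side exceeds $\frac37\bigl(1/e-7(2/9)^6\bigr)>0.15$. This completes Case~3. Together with (\ref{ceil}), it proves the equivalence.

Finally, the bound on $K(a)$ in (\ref{K}) gives $m^2\Lambda\ge0.81\,n^n$. Hence $a^{-n}=n^n(1-N/\Lambda)^{-n}\sim n^n$. Since $a^nK(a)\to1$, we obtain $\Lambda\sim n^n/m^2\sim n^{n-2}$.
\end{proof}

\begin{example}
The exact thresholds compare with the sufficient bounds of \cite{F} as follows (non-integers are rounded).
\[
\begin{array}{l|ccccccc}
n&1&2&3&4&5&6&7\\\hline
\text{bound of \cite{F}}&2&13.5&85.3&781.3&9331.2&137257.2&2396745.1\\
\lambda_n&2&3.874&4&39.96&6&1899.1&8
\end{array}
\]
\end{example}

\subsubsection{The size of the advantage.}

We now ask how much the standard entangler can gain. Put $\omega(r)=(1+r^{(n-1)/2})^2$ for odd $n$ and $\omega(r)=1+r^{n-1}$ for even $n$. Let $\nu(p)=pq^nN^N/n^n$, whose maximum is $\nu(1/N)=1$.

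\begin{proposition}\label{gain}
For $n\ge2$,
\[
\sup_{\lambda>0}\frac{Q(\lambda)}{C(\lambda)}=R_n:=\max_{0\le p\le1/2}\nu(p)\,\omega(p/q).
\]
As $n\to\infty$, we have $R_n-1\sim2n^{-(n-1)/2}$ for odd $n$ and $R_n-1\sim n^{-(n-1)}$ for even $n$.
\end{proposition}

\begin{proof}
For $p\le1/2$, formula (\ref{amp}) gives $P_0\le\omega(r)q^N$ and $P_1\le\omega(r)pq^n$. For $p\ge1/2$ the same holds with $p$ and $q$ interchanged. Hence $Q(\lambda)\le\max_{p\le1/2}\omega(r)A_\lambda(p)$. If $p\le1/N$, then $\omega(r)\le\omega(1/n)\le R_n$. If $p\ge1/N$, then
\[
A_\lambda(p)=pq^n(\lambda+1/r)\le pq^n(\lambda+n)=\nu(p)A_\lambda(1/N).
\]
Thus $Q\le R_nC$. Conversely, $\varphi_1$ and $\varphi_n$ can be chosen independently, so $P_1=\omega(r)pq^n$ is attainable. Since $C(\lambda)/\lambda\to n^n/N^N$, the ratio $Q/C$ tends to $R_n$ as $\lambda\to\infty$.

Let $p=\xi/N$ attain $R_n$. Then $\nu(p)\le\xi e^{1-\xi}$, so $\xi e^{1-\xi}\ge1/\omega(r)\ge1/4$, and $\xi<4$. It follows that $r=O(1/n)$ and $\omega(r)=1+o(n^{-2})$. The same inequality now gives $\xi=1+o(1/n)$, so $r^{n-1}\sim n^{1-n}$. The asymptotics follow from $\omega(1/n)\le R_n\le\omega(r)$.
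\end{proof}

\subsubsection{A majority entangler.}

By (\ref{clopt}) and (\ref{ceil}), no admissible entangler has a threshold below $n+1$ or a ratio $Q_J/C$ above $e$. We now attain the first bound and come within a constant factor of the second. Put $S=\sum_jX_j$ and
\[
J_1=e^{if(S)},\qquad f(t)=\frac\pi4\sgn t+\frac\pi2\,\mathbf 1_{\{|t|=N\}},
\]
where $\sgn0=0$. This operator is admissible and does not depend on $\lambda$. The constant $2/\pi$ below is the well-known limit of the first-level Fourier weight of the majority function \cite{OD}.

\begin{proposition}\label{maj}
For every $n\ge1$:
\begin{enumerate}
\item[(a)] $Q_{J_1}(\lambda)>C(\lambda)$ if and only if $\lambda>n+1$;
\item[(b)] $Q_{J_1}(\lambda)\ge\lambda\,4^{-n}\binom n{\lfloor n/2\rfloor}^2$.
\end{enumerate}
In particular, $Q_{J_1}(\lambda)/C(\lambda)\ge2e/\pi-o(1)$ when $n\to\infty$ and $\lambda/n\to\infty$.
\end{proposition}

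\begin{proof}
Identify $|y\rangle$ with the function $\prod_jx_j^{y_j}$ on $\{\pm1\}^N$. Inner products become averages $\mathbb E$ over uniform $x$. The operator $X_j$ multiplies by $x_j$, the operator $Z_j$ changes the sign of the argument $x_j$, and $S$ multiplies by $\sum_jx_j$.

(a) Necessity follows from (\ref{ceil}). Let $\lambda>N$, and let $V=U(\theta,0,0)$ have $p=p_\lambda$. On symmetric states the payoff is the expectation of
\[
W=|1^N\rangle\langle1^N|+\frac\lambda N\sum_jX_j|1^N\rangle\langle1^N|X_j .
\]
Since $i^Nx_1\cdots x_N=e^{i\pi S/2}$, the vector $(V^\dagger)^{\otimes N}WV^{\otimes N}|0^N\rangle$ is the function $g(S)$, where
\[
g(t)=s^N\Bigl(1-i\frac{\lambda c}{Ns}\,t\Bigr)e^{i(\pi-\theta)t/2}.
\]
Note that $g(-t)=\overline{g(t)}$ and that $|g(t)|$ strictly increases with $|t|$.

Apply (\ref{var}) with $\tau=e^{i\gamma X}Z=Z\cos\gamma+Y\sin\gamma$, for a real $\gamma$. Then
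\[
\chi(x)=i\sum_je^{i\gamma x_j}e^{i(f(S-2x_j)-f(S))}.
\]
In the $j$-th term of $2\re\mathbb E[\overline{g(S)}\chi]$, fix $t=S-x_j$ and average over $x_j$. Conjugating the contribution of $x_j=-1$ does not change the real part. The derivative is therefore
\[
N\re\bigl(ie^{i\gamma}\,\mathbb E[\zeta(t)\Delta(t)]\bigr),
\]
where $t$ is a sum of $n$ independent uniform signs and
\[
\zeta(t)=e^{i(f(t-1)-f(t+1))},\qquad\Delta(t)=\overline{g(t+1)}-g(t-1).
\]
The function $\Delta$ is odd. We have $\zeta(-t)=\zeta(t)$ for $|t|<n$, whereas $\zeta(-n)=-\zeta(n)$. Hence $\mathbb E[\zeta\Delta]=2^{1-n}\zeta(n)\Delta(n)$. This is nonzero because $|g(n+1)|>|g(n-1)|$. A suitable $\gamma$ makes the derivative nonzero.

(b) Take $U=iY$. As $Y^{\otimes N}$ anticommutes with $S$, the final state is, up to a phase,
\[
e^{i(f(-S)-f(S))}x_1\cdots x_N=e^{-i(\pi/2)\sgn S}x_1\cdots x_N .
\]
Its inner product with $|1^n0\rangle=x_1\cdots x_n$ is
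\[
\mathbb E\bigl[x_Ne^{-i(\pi/2)\sgn S}\bigr]=-i\,\mathbb E[x_N\sgn S]=-i\,2^{-n}\binom n{\lfloor n/2\rfloor}.
\]
This proves (b). By Stirling's formula the bound in (b) is $(2/\pi+o(1))\lambda/N$. By (\ref{clopt}), $C(\lambda)=(1/e+o(1))\lambda/N$ in the stated limit.
\end{proof}

\subsection{Application 2}

For the driver, $\lambda>n+1$ says precisely that some behavioral strategy beats all mixed ones. We now show that this condition suffices in every binary decision problem, with one entangler for all problems of bounded degree. The number of qubits per information set is taken to be even, so a problem of odd degree uses a spare qubit.

\begin{proposition}\label{univ}
For every even $N\ge2$ there is an admissible $N$-qubit entangler $J_2$ with the following property. In every binary decision problem of degree at most $N$ in which some behavioral strategy yields more than every mixed strategy, some unitary strategy played with $J_2$ yields more than every classical strategy.
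\end{proposition}

\begin{proof}
\emph{Step 1: a positive functional.} For a real polynomial $h=\sum_{k=2}^Nh_kt^k$, put $\|h\|=\sum_k|h_k|$ and
\[
\ell(h)=\sum_{k=2}^Nh_k\binom Nk^{-1}=(N+1)\int_0^\infty\frac{h(t)\,dt}{(1+t)^{N+2}} .
\]
The second equality is the beta integral. The sets
\[
\{h:\ \|h\|=1,\ h\ge0\text{ on }[0,j],\ \ell(h)\le0\},\qquad j=1,2,\dots,
\]
are compact and nested. By the integral formula their intersection is empty, so one of them is empty. Compactness then gives $\eta,\mu>0$, depending only on $N$, such that
\begin{equation}\label{pos}
\ell(h)\ge\mu\|h\|\quad\text{whenever }h\ge0\text{ on }[0,1/\eta].
\end{equation}

\emph{Step 2: the entangler.} Let $e_k$ be the $k$-th elementary symmetric polynomial in $X_1,\dots,X_N$, and let $|D_k\rangle=e_k|0^N\rangle=\sum_{|y|=k}|y\rangle$. Define
\[
J_2=e^{i\delta G},\qquad G=\sum_{k=2,4,\dots,N}\frac{(i\eta)^k}{2k\binom Nk}\,e_k ,
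\]
where $\delta>0$ is chosen below. The operator $G$ is Hermitian, and $J_2$ is admissible.

Take $\tau^\pm=Z\mp\eta^{-1}Y$ and $H^\pm=\sum_j\tau^\pm_j$. The Pauli relations give
\[
\Bigl[e_k,\sum_jZ_j\Bigr]|0^N\rangle=2k|D_k\rangle,\qquad
\Bigl[e_k,\sum_jY_j\Bigr]|0^N\rangle=2i(N-k+1)|D_{k-1}\rangle .
\]
Since $k\binom Nk=(N-k+1)\binom N{k-1}$ and $N$ is even, it follows that
\[
[G,H^\pm]|0^N\rangle=\sum_{k=1}^N(\pm\eta)^k\binom Nk^{-1}i^k|D_k\rangle .
\]
The vector $|\chi^\pm\rangle$ of (\ref{var}) is symmetric, so we may write it as $\sum_{k=0}^N\chi^\pm_k\,i^k|D_k\rangle$. It equals $iH^\pm|0^N\rangle+\delta[G,H^\pm]|0^N\rangle+O(\delta^2)$. The first term lies in the span of $|D_0\rangle$ and $|D_1\rangle$. We can therefore fix $\delta>0$, depending only on $N$, such that
\begin{equation}\label{chi}
\re\chi_k^\pm=\delta(\pm\eta)^k\Bigl(\binom Nk^{-1}+\rho_k^\pm\Bigr),\qquad|\rho^\pm_k|\le\frac\mu2\qquad(2\le k\le N).
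\end{equation}
Also $\re\chi_0^\pm=0$, because $J_2^\dagger H^\pm J_2$ is Hermitian.

\emph{Step 3: reduction to one information set.} Take a problem as in the statement. Among its optimal behavioral strategies choose one that randomizes at the fewest information sets. It is not pure, so $p:=p_I\in(0,1)$ for some $I$. Keep the classical operators at all other information sets. The payoff is then $\langle\psi_f|W|\psi_f\rangle$, where $|\psi_f\rangle$ is the final state of copy $I$ and $W=\sum_yv(y)|y\rangle\langle y|$ with real $v(y)$. As a function of $p_I$, the classical payoff is the polynomial
\[
F(t)=\sum_yv(y)\,t^{N-|y|}(1-t)^{|y|}.
\]
It attains its maximum on $[0,1]$ at $p$, so $F'(p)=0$. It is not constant, since otherwise we could set $p_I=0$ and randomize at fewer information sets.

\emph{Step 4: the derivative.} Let $V$ be the classical operator for $p$. Then $V|0\rangle=c|0\rangle+is|1\rangle$ and $V(|0\rangle+it|1\rangle)=(c-ts)|0\rangle+i(s+tc)|1\rangle$. Moreover $(|0\rangle+it|1\rangle)^{\otimes N}=\sum_kt^ki^k|D_k\rangle$. Hence the numbers
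$b_k=i^k\langle0^N|(V^\dagger)^{\otimes N}WV^{\otimes N}|D_k\rangle$ satisfy
\[
\sum_{k=0}^Nb_kt^k=F(p-t\sqrt{pq}).
\]
In particular they are real, and $b_1=0$.

Take the upper signs if $p\ge1/2$ and the lower signs otherwise, so that $p\mp\sqrt{pq}\in[0,1]$. The polynomial
\[
h(t)=F(p)-F(p\mp\eta t\sqrt{pq})=-\sum_{k=2}^Nb_k(\pm\eta)^kt^k
\]
is nonzero and is nonnegative on $[0,1/\eta]$. By (\ref{pos}) and (\ref{chi}), the derivative (\ref{var}) equals
\[
2\sum_{k=2}^Nb_k\re\chi_k^\pm=-2\delta\Bigl(\ell(h)+\sum_{k=2}^Nh_k\rho_k^\pm\Bigr)\le-\delta\mu\|h\|<0 .
\]
So $U_I=Ve^{i\varepsilon\tau^\pm}$ with a small $\varepsilon<0$ beats the classical optimum.
\end{proof}

The hypothesis on behavioral strategies cannot be dropped. In a problem of degree one, each copy of the scheme contributes only one bit, so every unitary strategy is outcome-equivalent to a behavioral one.

\section{Conclusion}

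Propositions \ref{odd}--\ref{even} identify all pairs $(n,\lambda)$ for which the standard EWL protocol helps the absentminded driver, and Proposition~\ref{gain} measures how much it can help. The limitations they reveal come from the standard entangler. By Proposition~\ref{maj}, another admissible entangler has the optimal threshold for every $n$ and keeps a constant-factor gain for large payoffs as $n$ grows. By Proposition~\ref{univ}, a strict advantage is available in every binary problem in which behavioral strategies beat mixed ones. We have not determined the best asymptotic ratio $Q_J/C$ over all admissible entanglers; it lies between $2e/\pi$ and $e$.

\end{document}
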